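\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\rank}{rank}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\btheta}{{\boldsymbol{\theta}}}

\title{Rank Minimization in ReLU Networks:\\ Short Proofs via a Conserved Quantity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Timor, Vardi and Shamir that gradient flow on a depth-$2$ ReLU network, trained from a small initialization on two inputs at an obtuse angle, cannot converge to a zero-loss solution of minimal rank. Their proof follows each neuron through the activation regions of the plane. We replace this analysis by one observation: if a neuron's weight vector is $\alpha\bx_1+\beta\bx_2$, where $\bx_1,\bx_2$ are the inputs, then $\max\{0,-\alpha,-\beta\}$ never changes. The theorem follows in less than a page, with the original constants. We also give short proofs of its quantitative version, and of the two accompanying theorems on low rank in deep networks.
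\end{abstract}

\section{Introduction}

When many networks fit the training data, the training algorithm decides which one is returned. For linear networks there is substantial evidence that gradient flow (GF) favors weight matrices of low rank \citep{razin,li}, and it is natural to ask whether this preference survives a nonlinear activation.

\citet{timor} showed that with the ReLU activation it can fail already for two neurons and two examples. If the inputs form an obtuse angle and the targets are linearly independent, then the data can be fitted with a first layer of rank $1$, but GF from a small initialization never converges to such a fit. They complemented this theorem with a quantitative version, and with two positive results for deep networks of minimal norm.

Their proof of the negative theorem uses seven lemmas. It divides the plane into four activation regions, considers the last time at which each neuron enters its final region, describes the set of points reachable from there, and bounds the angles between such points. In this work we show that the history of a neuron need not be followed at all. Our contributions are the following:
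\begin{itemize}
\item Our main contribution is a short proof of the negative theorem (Thm.~\ref{thm:main}). It rests on a piecewise-linear function of a neuron's weights that GF conserves through every change of activation pattern. Of two opposite neurons, this function forces one to be too small to fit its target.
\item We prove the quantitative version (Thm.~\ref{thm:quant}) by writing down the trajectory. This replaces four further lemmas on invariance and convergence.
\item We derive both positive results (Thms.~\ref{thm:square} and~\ref{thm:margin}) from a single inequality. Here the gain is more modest: the idea is the original one, but the balancing lemma and the tuned scaling factors disappear.
\end{itemize}
Each statement implies the corresponding one of \citet{timor}, whose theorem numbers we quote from the arXiv version. The proofs use only linear algebra, the AM--GM inequality, and basic facts about ordinary differential equations.

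\subsection*{Additional Related Work}

The only earlier proofs of these theorems that we know are those of \citet{timor}, and we keep several of their ideas: the reduction to two opposite neurons, the use of balancedness to show that a neuron which fits a target is not small, the favorable event in Thm.~\ref{thm:quant}, and the deepening of a network by narrow layers. The balancedness identity is due to \citet{du}, and we include its one-line proof.

The closest idea to our conserved quantity appears in \citet{lai}. They expand the weights in terms of the inputs, observe that a coefficient moves only while its input is active, and use sufficiently negative coefficients to keep examples inactive on nearly orthogonal data. Our point is that for two inputs at an obtuse angle, the smaller coefficient is frozen as soon as it is negative, with no estimate on the rest of the trajectory. \citet{marcotte} studied the conservation laws that hold for all datasets, whereas ours depends on the inputs. Linear laws that hold within a fixed activation pattern are used by \citet{timor}, and appear also in \citet[proof of Proposition~31]{yi}.

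The hyperbolic substitution in the proof of Thm.~\ref{thm:quant} goes back to the analysis of linear networks by \citet{saxe}. The passage from the $\ell_2$ norm to the product of the layer norms, which we use for deep networks, is from \citet[Claim~1]{neyshabur}.

\medskip
\noindent{\bf Organization.} Sec.~\ref{sec:prelim} fixes the setting. Sec.~\ref{sec:negative} states the results for depth $2$, and Secs.~\ref{sec:square} and~\ref{sec:margin} those for deep networks. Sec.~\ref{sec:ideas} explains the arguments, and the appendices contain the complete proofs.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notations.}
We write $\norm{\cdot}$ for the Euclidean norm of a vector, and $\norm{\cdot}_F$ and $\norm{\cdot}_\sigma$ for the Frobenius and spectral norms of a matrix. The angle between two non-zero vectors is $\measuredangle(\cdot,\cdot)\in[0,\pi]$, and $[n]=\{1,\ldots,n\}$.

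\paragraph{Neural networks.}
Let $\sigma(z)=\max\{0,z\}$, applied entrywise. A network of depth $k$ with parameters $\btheta=[W_1,\ldots,W_k]$ computes
\[
N_\btheta(\bx)=W_k\,\sigma(W_{k-1}\cdots\sigma(W_1\bx)\cdots)~,
\]
and $\norm{\btheta}^2=\sum_l\norm{W_l}_F^2$. Its width is the largest number of neurons in a layer. We regard a narrower network as a wider one by adding zero weights. For depth $2$ we write $N_{W,V}(\bx)=V\sigma(W\bx)=\sum_i\sigma(\bw_i^\top\bx)\bv_i$, where $\bw_i^\top$ are the rows of $W$ and $\bv_i$ are the columns of $V$.

\paragraph{Optimization problem and gradient flow.}
Let $X$ and $Y$ have the inputs $\bx_j$ and the targets $\by_j$ as columns, and put $\br_j=\by_j-N_{W,V}(\bx_j)$. GF on the square loss $\frac12\sum_j\norm{\br_j}^2$ is given by
\begin{equation}\label{eq:gf}
\dot\bw_i=\sum_j\sigma'(\bw_i^\top\bx_j)\,(\bv_i^\top\br_j)\,\bx_j~,
\qquad
\dot\bv_i=\sum_j\sigma(\bw_i^\top\bx_j)\,\br_j~.
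\end{equation}
A trajectory is a locally absolutely continuous curve that satisfies Eq.~\eqref{eq:gf} for almost every $t\ge0$. This includes all classical solutions. \citet{timor} take $\sigma'(0)=0$. We allow any value in $[0,1]$, which may depend on $i$, $j$ and $t$. The limit of a convergent trajectory is denoted by $W(\infty),V(\infty)$.

\section{Gradient flow avoids the low-rank solutions}\label{sec:negative}

Throughout this section $X,Y,W,V\in\reals^{2\times2}$, and the data satisfy two assumptions.

\begin{assumption}\label{ass:y}
The targets $\by_1,\by_2$ are linearly independent unit vectors.
\end{assumption}

\begin{assumption}\label{ass:x}
The inputs $\bx_1,\bx_2$ are unit vectors, and $\varphi:=\measuredangle(\bx_1,\bx_2)$ lies in $(\pi/2,\pi)$.
\end{assumption}

As \citet{timor} observed, such data can be fitted with $\rank(W)=1$. Indeed, $\bw_1=-\bw_2=\bx_1-\bx_2$ gives $\sigma(WX)=(1-\cos\varphi)I_2$, so we may take $V=Y/(1-\cos\varphi)$. The main theorem says that GF finds no solution of this rank.

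\begin{theorem}[{\citealp[Theorem~2]{timor}}]\label{thm:main}
Under Assumptions~\ref{ass:y} and~\ref{ass:x}, consider a trajectory of GF with
\[
\norm{\bw_i(0)}<\frac{\sqrt3}{2}\cos\frac{\varphi}{2}
\qquad\text{and}\qquad
\norm{\bv_i(0)}<\frac12
\qquad\text{for } i\in[2]~.
\]
If it has a limit with zero loss, then $\rank(W(\infty))=2$.
\end{theorem}

The original statement also requires $\norm{\bw_i(0)}<\frac12$, which we do not need. The next theorem shows that, with constant probability, the limit exists and is bounded away from the matrices of rank $1$.

\begin{theorem}[{\citealp[Theorem~3]{timor}}]\label{thm:quant}
Under Assumptions~\ref{ass:y} and~\ref{ass:x}, let $\delta=\min\{\frac{\pi-\varphi}{4},\,\varphi-\frac\pi2\}$. Let $V(0)=0$, and draw $\bw_1(0),\bw_2(0)$ independently from spherically symmetric distributions with $0<\norm{\bw_i(0)}\le\sin\delta$. With probability at least $2(\frac{\varphi}{2\pi})^2$, GF converges to a zero-loss solution that satisfies
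\begin{itemize}
\item[(i)] $\pi-\varphi\le\measuredangle(\bw_1(\infty),\bw_2(\infty))\le\frac{\pi+\varphi}{2}$,
\item[(ii)] $1<\norm{\bw_i(\infty)}<\frac{\sqrt5}{2}$ for $i\in[2]$.
\end{itemize}
\end{theorem}

The probability and the interval in (i) are the original ones. The original theorem has the smaller radius $\frac{\sqrt3}{2}\sin\delta$ at initialization, and in (ii) the larger interval $\big(\frac{\sqrt3}{2},(\frac14+\frac{4}{3\sin^2\varphi})^{1/2}\big)$. Independence and $\bw_i(0)\ne\zero$ are implicit there, and are used in its computation of the probability.

\section{Low rank in deep interpolating networks of minimal norm}\label{sec:square}

We turn to deep networks with a scalar output. For $\btheta=[W_1,\ldots,W_{k'}]$ with non-zero layers, let
\[
\rho(\btheta)=\frac1{k'}\sum_{l=1}^{k'}\frac{\norm{W_l}_\sigma}{\norm{W_l}_F}~.
\]
Thus $\rho(\btheta)\le1$, with equality exactly when every layer has rank $1$. The harmonic mean of the ratios $\norm{W_l}_F/\norm{W_l}_\sigma$ is $1/\rho(\btheta)$, so the next two theorems also bound this mean from above.

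\begin{theorem}[{\citealp[Theorem~4]{timor}}]\label{thm:square}
Let $\{(\bx_j,y_j)\}_{j=1}^n\subseteq\reals^d\times[0,\infty)$ contain an example with $\norm{\bx_j}\le1$ and $y_j\ge1$. Suppose that the constraints $N(\bx_j)=y_j$, $j\in[n]$, are met by a network $N$ of depth $k\ge2$ and width $m\ge2$ whose layers have Frobenius norm at most $B$. Let $\btheta^*$ minimize $\norm{\btheta}$ under these constraints, among networks of depth $k'>k$ and width $m'\ge m$. Then
\[
\rho(\btheta^*)\ge B^{-k/k'}~.
\]
\end{theorem}

For every width, this bound tends to $1$ as $k'\to\infty$.

\section{Low rank in deep networks of maximal margin}\label{sec:margin}

In classification the relevant constraints are margin constraints. GF with the exponential or the logistic loss is related to the resulting problem through its KKT points \citep{lyu}. The following theorem, like the original, concerns its global optima.

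\begin{theorem}[{\citealp[Theorem~5]{timor}}]\label{thm:margin}
Let $\{(\bx_j,y_j)\}_{j=1}^n\subseteq\reals^d\times\{-1,1\}$ contain an example with $\norm{\bx_j}\le1$. Suppose that the constraints $y_jN(\bx_j)\ge1$, $j\in[n]$, are met by a network $N$ of depth $k\ge2$ and width $m\ge2$ whose layers have Frobenius norm at most $B$. Let $\btheta^*$ minimize $\norm{\btheta}$ under these constraints, among networks of depth $k'>k$ and width $m'\ge m$. Then
\[
\rho(\btheta^*)\ge\frac1{\sqrt2}\left(\frac{\sqrt2}{B}\right)^{k/k'}\sqrt{\frac{k'}{k'+1}}~.
\]
\end{theorem}

\section{Proof ideas}\label{sec:ideas}

\subsection{Theorem~\ref{thm:main}}

Write a neuron as $\bw=\alpha\bx_1+\beta\bx_2$. By Eq.~\eqref{eq:gf}, a coordinate does not move while the neuron is switched off on the corresponding input. Since the angle is obtuse, if the smaller coordinate is negative then its input is switched off. Hence $\max\{0,-\alpha,-\beta\}$ is conserved.

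On the half-plane $\alpha+\beta\le0$ this quantity equals $\max\{|\alpha|,|\beta|\}$, which is a norm. So a neuron that starts small and ends in this half-plane ends small, wherever it went in between. A solution of rank $1$ has two opposite neurons. One of them lies in the half-plane, and it is too small to produce a unit target on its own.

\subsection{Theorem~\ref{thm:quant}}

Suppose that initially each neuron is active on a different single input. Moving towards that input only switches the other input further off, so the neurons never interact. Each of them follows a hyperbola, and its position on the hyperbola solves a scalar equation with one attracting equilibrium.

\subsection{Theorems~\ref{thm:square} and~\ref{thm:margin}}

A network of minimal $\ell_2$ norm also minimizes the product of the Frobenius norms of its layers, while the constraints force the product of the spectral norms to be at least $1$. It remains to exhibit one deep feasible network with a small product. An extra layer multiplies the product by $1$ if it carries a non-negative number, and by $\sqrt2$ if it carries a signed one.

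\appendix

\section{Proof of Thm.~\ref{thm:main}}

The inputs form a basis of $\reals^2$, so we can define a continuous function $\mu$ on $\reals^2$ by
\[
\mu(\alpha\bx_1+\beta\bx_2)=\max\{0,-\alpha,-\beta\}~.
\]

\begin{lemma}\label{lem:conserved}
Under Assumption~\ref{ass:x}, $\mu(\bw_i(t))$ is constant along every trajectory of GF.
\end{lemma}

\begin{proof}
Write $\bw_i=\alpha\bx_1+\beta\bx_2$, and consider a time $t_0$ at which $\mu(\bw_i)>0$. If $-\beta$ attains the maximum at $t_0$, then $\beta<0$ and $\alpha\ge\beta$. Since $-1<\cos\varphi<0$, we get
\[
\bw_i^\top\bx_2=\beta+\alpha\cos\varphi\le\beta(1+\cos\varphi)<0~.
\]
Hence $\bw_i^\top\bx_2<0$ near $t_0$, and by Eq.~\eqref{eq:gf}, $\beta$ is constant near $t_0$. The same applies to $\alpha$ if $-\alpha$ attains the maximum. Terms that do not attain the maximum stay below it for a while, so $\mu(\bw_i)$ is constant near $t_0$. Thus for every $c>0$ the closed set $\{t:\mu(\bw_i(t))=c\}$ is also open in $[0,\infty)$, and so it is empty or all of $[0,\infty)$.
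\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
We write $W,V,\bw_i,\bv_i$ for the values at $t=\infty$. Suppose that $\rank(W)<2$.

Since $Y=V\sigma(WX)$ is invertible, so is $\sigma(WX)$. Hence neither of $\bw_1,\bw_2$ is a non-negative multiple of the other, and they must point in opposite directions. After renumbering the neurons, we may therefore assume that
\[
\bw_1=\alpha\bx_1+\beta\bx_2\qquad\text{with}\qquad\alpha+\beta\le0~.
\]
The first row of $\sigma(WX)$ is non-zero, so $\bw_1^\top\bx_j>0$ for some $j$. Then $\bw_2^\top\bx_j<0$, so $\by_j=(\bw_1^\top\bx_j)\bv_1$, and
\begin{equation}\label{eq:large}
\norm{\bw_1}\,\norm{\bv_1}\ge1~.
\end{equation}
We show that both factors are smaller than $1$.

Let $M=\mu(\bw_1)$. We have $\alpha,\beta\ge-M$ and $\alpha+\beta\le0$, so $|\alpha|,|\beta|\le M$, and
\[
\norm{\bw_1}^2=\alpha^2+\beta^2+2\alpha\beta\cos\varphi\le2M^2(1-\cos\varphi)=4M^2\sin^2\frac\varphi2~.
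\]
By Lemma~\ref{lem:conserved}, $M=\mu(\bw_1(0))$. If $\bw_1(0)=\alpha_0\bx_1+\beta_0\bx_2$, then its components orthogonal to $\bx_2$ and to $\bx_1$ have lengths $|\alpha_0|\sin\varphi$ and $|\beta_0|\sin\varphi$. Hence $M\sin\varphi\le\norm{\bw_1(0)}$, and
\[
\norm{\bw_1}\le\frac{2\sin(\varphi/2)}{\sin\varphi}\,\norm{\bw_1(0)}=\frac{\norm{\bw_1(0)}}{\cos(\varphi/2)}<\frac{\sqrt3}{2}~.
\]

Finally, Eq.~\eqref{eq:gf} and $z\sigma'(z)=\sigma(z)$ give $\bw_1(t)^\top\dot\bw_1(t)=\bv_1(t)^\top\dot\bv_1(t)$ for almost every $t$. So $\norm{\bv_1(t)}^2-\norm{\bw_1(t)}^2$ is constant, and
\[
\norm{\bv_1}^2\le\norm{\bw_1}^2+\norm{\bv_1(0)}^2<\frac34+\frac14=1~.
\]
This contradicts Eq.~\eqref{eq:large}.
\end{proof}

\section{Proof of Thm.~\ref{thm:quant}}

Consider the condition
\begin{equation}\label{eq:pattern}
\bw_i^\top\bx_i>0>\bw_i^\top\bx_{3-i}\qquad\text{for } i\in[2]~.
\end{equation}
It places $\bw_i$ in the intersection of two half-planes whose inner normals form the angle $\pi-\varphi$, that is, in a sector of angle $\varphi$. So it holds at time $0$ with probability $(\frac{\varphi}{2\pi})^2$. Exchanging the neurons gives a disjoint event of the same probability. By symmetry, it suffices to prove the conclusions when Eq.~\eqref{eq:pattern} holds at time $0$.

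\paragraph{The trajectory.}
Put $a_i=\bw_i(0)^\top\bx_i>0$, and let $s_i$ solve
\[
\dot s_i=1-a_i^2\cosh s_i\sinh s_i~,\qquad s_i(0)=0~.
\]
As a function of $s_i\ge0$, the right-hand side decreases strictly from $1$ to $-\infty$. Hence $s_i(t)$ exists for all $t\ge0$ and increases to the unique zero $s_i^*$ of this function. We claim that the trajectory is
\begin{equation}\label{eq:curve}
\bw_i(t)=\bw_i(0)+a_i(\cosh s_i(t)-1)\,\bx_i~,\qquad
\bv_i(t)=a_i\sinh s_i(t)\,\by_i~.
\end{equation}
This curve has the right initial value, and it satisfies Eq.~\eqref{eq:pattern} for all $t\in[0,\infty]$ because $\bx_1^\top\bx_2<0$. Along it $\bw_i^\top\bx_i=a_i\cosh s_i$, and therefore $\br_i=\dot s_i\by_i$. So Eq.~\eqref{eq:gf} reads
\[
\dot\bw_i=(a_i\sinh s_i)\,\dot s_i\,\bx_i~,\qquad
\dot\bv_i=(a_i\cosh s_i)\,\dot s_i\,\by_i~,
\]
which is the derivative of Eq.~\eqref{eq:curve}. There is no other trajectory with this initial value, since the curve stays in the open set defined by Eq.~\eqref{eq:pattern}, where the vector field is polynomial.

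\paragraph{The limit.}
Let $p_i=a_i\cosh s_i^*$ and $q_i=a_i\sinh s_i^*$. Then $p_iq_i=1$, so GF converges to a solution with zero loss. Since $p_i>q_i>0$, we have $p_i>1>q_i$. Together with $\norm{\bw_i(0)}\le\sin\delta<\sin\frac\pi8<\frac12$, this gives
\[
1<p_i^2\le\norm{\bw_i(\infty)}^2=\norm{\bw_i(0)}^2-a_i^2+p_i^2=\norm{\bw_i(0)}^2+q_i^2<\frac54~,
\]
which is (ii).

The component of $\bw_i$ orthogonal to $\bx_i$ never changes, so its length is at most $\sin\delta$. As $\norm{\bw_i(\infty)}>1$ and $\bw_i(\infty)^\top\bx_i>0$, we get $\measuredangle(\bw_i(\infty),\bx_i)\le\delta$. The triangle inequality for angles now yields
\[
\pi-\varphi\le\varphi-2\delta\le\measuredangle(\bw_1(\infty),\bw_2(\infty))\le\varphi+2\delta\le\frac{\pi+\varphi}{2}~,
\]
which is (i). \qed

\section{Proofs of Thms.~\ref{thm:square} and~\ref{thm:margin}}

Call $\btheta=[W_1,\ldots,W_{k'}]$ \emph{feasible} if it has width at most $m'$ and meets the constraints of the theorem in question. Let $P(\btheta)=\prod_l\norm{W_l}_F$.

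\begin{lemma}\label{lem:product}
In both theorems, $\rho(\btheta^*)\ge P(\btheta)^{-1/k'}$ for every feasible $\btheta$.
\end{lemma}

\begin{proof}
A feasible network maps some input of norm at most $1$ to an output of absolute value at least $1$. Since $\sigma$ does not increase norms, the product of its spectral norms is at least $1$. In particular, none of its layers is zero.

Rescale each layer of $\btheta$ to have Frobenius norm $P(\btheta)^{1/k'}$. The scaling factors are positive and their product is $1$, so the network computes the same function and remains feasible. The AM--GM inequality and the optimality of $\btheta^*=[W_1^*,\ldots,W_{k'}^*]$ give
\[
k'P(\btheta^*)^{2/k'}\le\norm{\btheta^*}^2\le k'P(\btheta)^{2/k'}~.
\]
Thus $P(\btheta^*)\le P(\btheta)$, and by AM--GM again,
\[
\rho(\btheta^*)\ge\left(\frac{\prod_l\norm{W_l^*}_\sigma}{P(\btheta^*)}\right)^{1/k'}\ge P(\btheta)^{-1/k'}~.\qedhere
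\]
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:square}]
Append to $N$ another $k'-k$ layers, each a single neuron with weight $1$. The labels are non-negative, so the resulting $\btheta$ is feasible. It has $P(\btheta)\le B^k$, and Lemma~\ref{lem:product} applies.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:margin}]
Replace the last layer $W_k$ of $N$ by the matrix with rows $W_k$ and $-W_k$. Then append $k'-k-1$ copies of $I_2$, followed by the row $(1,-1)$. Since $\sigma(z)-\sigma(-z)=z$ and $m'\ge2$, the resulting $\btheta$ is feasible. It has $P(\btheta)\le B^k(\sqrt2)^{k'-k+1}$, so Lemma~\ref{lem:product} gives
\[
\rho(\btheta^*)\ge\frac1{\sqrt2}\left(\frac{\sqrt2}{B}\right)^{k/k'}2^{-1/(2k')}~.
\]
The last factor is at least $\sqrt{k'/(k'+1)}$, because $(1+1/k')^{k'}\ge2$.
\end{proof}

\end{document}
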